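# A necessary and sufficient condition for unconditional energy stability of Convex Splitting Runge–Kutta schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which irreducible two-additive Runge–Kutta methods dissipate the energy of every gradient flow, for every convex splitting and every time step. They are exactly the methods for which an explicit linear matrix inequality in two graph Laplacians is feasible. The sufficient condition of Shin, Lee and Lee corresponds to one choice of these Laplacians. For their resemble methods with an invertible base matrix, we show that the semidefinite form of their condition is necessary, even if modified energies are allowed. Outside that class, we give stable methods of order two with two stages and of order three with four stages, in place of three and six. These numbers are optimal among implicit–explicit methods with one implicit solve in each stage. We also give a third order resemble method with five stages.

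*Keywords:* Gradient flow, Convex splitting, Energy stability, Additive Runge–Kutta method, Convex interpolation, Cahn–Hilliard equation

## 1. Introduction

Many models of phase transition, including the Allen–Cahn and Cahn–Hilliard equations, become gradient flows

$$\frac{\partial\phi}{\partial t}=-\operatorname{grad}F(\phi),\qquad \phi(t)\in\mathbb R^N, \tag{1}$$

after discretization in space. The gradient is taken in a given inner product $\langle\cdot,\cdot\rangle$. The energy $F$ does not increase along solutions, and a numerical method should retain this property:

$$F(\phi^{n+1})\le F(\phi^n). \tag{2}$$

The convex splitting method of Elliott and Stuart [1] and Eyre [2] writes $F=F_c-F_e$ with both parts convex, and treats $F_c$ implicitly and $F_e$ explicitly. It satisfies (2) for all $\Delta t>0$, but has order one.

Shin, Lee and Lee [3] extended it to Convex Splitting Runge–Kutta (CSRK) methods. Their main theorem gives (2) for all $\Delta t$ under three conditions: the method is stiffly accurate, the explicit table is a shift of the implicit one (the *resemble condition*), and a row difference matrix is positive definite. They found methods of order two with three stages and of order three with six. They raised the possibility of other stable designs, and left open whether a third order resemble method can have fewer than six stages.

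Several other sufficient conditions have appeared since. Zaitzeff, Esedoḡlu and Garikipati [4] constructed variational semi-implicit schemes of orders two and three. Fu, Tang and Yang [5] obtained a four-stage third order method for a linear implicit part and a Lipschitz nonlinearity, using stabilization. Liao and co-workers [6,7] developed criteria based on differentiation matrices, also for a linear implicit part. Xu [8] gave a matrix condition for diagonally implicit methods, with examples up to order four. To our knowledge, no condition that is both necessary and sufficient has been given for convex splitting methods.

The object of this paper is to give such a condition. It plays the role for energy stability that algebraic stability plays for B-stability [9], and its necessity likewise requires irreducibility. The proof uses convex interpolation and duality. This technique comes from performance estimation in optimization [10,11], and was applied to the difference-of-convex algorithm in [12]. Convex potentials serving as counterexamples to Runge–Kutta contractivity were constructed in [13].

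In Section 2, we describe the methods. In Section 3, we prove the criterion (Theorem 3), its version for Lipschitz gradients, and a converse to the theorem of [3]. In Section 4, we construct methods of orders two and three and prove that their stage numbers are minimal. Section 5 treats the Cahn–Hilliard equation, and Section 6 concludes. The order conditions of the third order examples are checked in Appendix A.

## 2. Convex Splitting Runge–Kutta methods without a resemble condition

Vectors in $\mathbb R^{s+1}$ are indexed by $0,\dots,s$. We write $\mathbf e_i$ for the unit vectors and $\mathbf 1=(1,\dots,1)^T$. A square matrix is called positive (semi)definite if its symmetric part is.

Let $\mathbf A,\hat{\mathbf A}\in\mathbb R^{(s+1)\times(s+1)}$ be any matrices with zero top row. Put $\mathbf c=\mathbf A\mathbf 1$ and $\hat{\mathbf c}=\hat{\mathbf A}\mathbf 1$. Starting from $\phi_0=\phi^n$, the CSRK method solves

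$$\phi_i=\phi_0-\Delta t\sum_{j=0}^s\left(a_{ij}u_j-\hat a_{ij}v_j\right),\qquad u_j=\operatorname{grad}F_c(\phi_j),\quad v_j=\operatorname{grad}F_e(\phi_j), \tag{3}$$

and sets $\phi^{n+1}=\phi_s$. This also covers a general final evaluation

$$\phi^{n+1}=\phi_0-\Delta t\sum_{j=0}^s\left(b_ju_j-\hat b_jv_j\right), \tag{4}$$

since we may append (4) as one more stage, with zero columns in both tables.

We call the method **unconditionally energy stable** if (2) holds for every $N$, all convex $F_c,F_e\in C^1(\mathbb R^N)$, every $\Delta t>0$, and every solution of (3).

**Condition 1** *(Irreducibility).* The partition of $\{0,\dots,s\}$ into singletons is the only partition for which the space of blockwise constant vectors is invariant under both $\mathbf A$ and $\hat{\mathbf A}$.

This is the additive form of the condition in [9]. It holds, for example, when $c_0,\dots,c_s$ are distinct. If it fails, we can merge the stages in each block by keeping one row and adding the columns. Every solution of the merged method is a solution of the original one.

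Our examples have the form

$$\mathbf A=\begin{pmatrix}0&\mathbf 0^T\\ \mathbf 0&\mathbf R\end{pmatrix},\qquad \hat{\mathbf A}=\mathbf A\mathbf T, \tag{5}$$

where $\mathbf T=(t_{ij})$ is strictly lower triangular and each of its rows $1,\dots,s$ has sum one. Then $\mathbf c=\hat{\mathbf c}$, and (3) reads

$$\phi_i=\phi_0-\Delta t\sum_{j=1}^s r_{ij}G_j,\qquad G_j=\operatorname{grad}F_c(\phi_j)-\sum_{k<j}t_{jk}\operatorname{grad}F_e(\phi_k). \tag{6}$$

The resemble (CSRK-R) methods of [3] are the case $t_{ij}=\delta_{i,j+1}$. The row difference matrix $\widetilde{\mathbf R}$ has entries $\tilde r_{ij}=r_{ij}-r_{i-1,j}$, with $r_{0j}=0$. Theorem 2 of [3] states that a CSRK-R method is stable if $\widetilde{\mathbf R}$ is positive definite.

## 3. Unconditional energy stability requirement of CSRK

We give two lemmas before stating the condition. A *Laplacian* is a square matrix with zero row sums and nonpositive off-diagonal entries. It need not be symmetric. For Laplacians $\mathbf L$ and $\mathbf M$ of size $s+1$, we denote the off-diagonal entries by $-\lambda_{ij}$ and $-\mu_{ij}$, and define

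$$Q(\mathbf u,\mathbf v)=\left(\mathbf u^T\mathbf L+\mathbf v^T\mathbf M\right)\left(\mathbf A\mathbf u-\hat{\mathbf A}\mathbf v\right),\qquad \mathbf u,\mathbf v\in\mathbb R^{s+1}. \tag{7}$$

When $u_i,v_i\in\mathbb R^N$, we sum (7) over the coordinates in an orthonormal basis.

**Lemma 1.** *Let $u_i,v_i\in\mathbb R^N$ and $\alpha_i,\beta_i\in\mathbb R$ be arbitrary, and define $\phi_i$ by the first formula in (3). Put $E=(\alpha_s-\beta_s)-(\alpha_0-\beta_0)$ and*

$$p_{ij}=\alpha_j-\alpha_i-\langle u_i,\phi_j-\phi_i\rangle,\qquad q_{ij}=\beta_j-\beta_i-\langle v_i,\phi_j-\phi_i\rangle .$$

*Then, for all Laplacians $\mathbf L,\mathbf M$ and with $\mathbf d=\mathbf e_s-\mathbf e_0$,*

$$E+\sum_{i\ne j}\left(\lambda_{ij}p_{ij}+\mu_{ij}q_{ij}\right)=(\mathbf d-\mathbf L^T\mathbf 1)\cdot\boldsymbol\alpha-(\mathbf d+\mathbf M^T\mathbf 1)\cdot\boldsymbol\beta-\Delta t\,Q(\mathbf u,\mathbf v). \tag{8}$$

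**Proof.** Since $(\mathbf L\mathbf x)_i=\sum_{j\ne i}\lambda_{ij}(x_i-x_j)$, we have

$$\sum_{i\ne j}\lambda_{ij}p_{ij}=-\mathbf 1^T\mathbf L\boldsymbol\alpha+\sum_i\langle u_i,(\mathbf L\boldsymbol\phi)_i\rangle .$$

Moreover, $\mathbf L\boldsymbol\phi=-\Delta t\,\mathbf L(\mathbf A\mathbf u-\hat{\mathbf A}\mathbf v)$, because $\mathbf L\mathbf 1=\mathbf 0$. Adding the corresponding identity for $\mathbf M$ and $E=\mathbf d\cdot(\boldsymbol\alpha-\boldsymbol\beta)$ gives (8). □

The second lemma supplies a problem on which all convexity inequalities between stages are strict.

**Lemma 2.** *Suppose that Condition 1 holds, and let $\eta>0$. There are $\mathbf u,\mathbf v\in\mathbb R^{s+1}$ such that $\mathbf x=\hat{\mathbf A}\mathbf v-\mathbf A\mathbf u$ has distinct entries and, for all $i\ne j$,*

$$0<\frac{u_i-u_j}{x_i-x_j}<\eta,\qquad 0<\frac{v_i-v_j}{x_i-x_j}<\eta. \tag{9}$$

**Proof.** Call $(\mathbf u,\mathbf v)$ admissible if, for each pair $i,j$, either $(x_i,u_i,v_i)=(x_j,u_j,v_j)$, or $x_i\ne x_j$ and (9) holds. The zero pair is admissible. Choose an admissible pair for which $\mathbf x$ takes as many values as possible.

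Suppose that two entries of $\mathbf x$ coincide, and partition the indices into the level sets of $\mathbf x$. By Condition 1, some block has an indicator vector $\boldsymbol\chi$ such that $\mathbf A\boldsymbol\chi$ or $\hat{\mathbf A}\boldsymbol\chi$ is not blockwise constant. Add a small nonzero multiple of $\boldsymbol\chi$ to $\mathbf u$ or to $\mathbf v$, respectively. The new pair $(\mathbf u',\mathbf v')$ is still blockwise constant, and (9) still holds between different blocks. The new vector $\mathbf x'$ takes more values than $\mathbf x$.

For small $\varepsilon\in(0,\eta)$, put

$$\mathbf x''=\left(\mathbf I+\varepsilon(\mathbf A-\hat{\mathbf A})\right)^{-1}\mathbf x',\qquad \mathbf u''=\mathbf u'+\varepsilon\mathbf x'',\qquad \mathbf v''=\mathbf v'+\varepsilon\mathbf x''.$$

Then $\mathbf x''=\hat{\mathbf A}\mathbf v''-\mathbf A\mathbf u''$. By continuity, distinct entries of $\mathbf x'$ stay distinct, and (9) persists between blocks. For two indices in one block, either the triples coincide or both quotients equal $\varepsilon$. Hence $(\mathbf u'',\mathbf v'')$ is admissible, which contradicts maximality. □

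**Condition 2** *(Laplacian condition).* There are Laplacians $\mathbf L,\mathbf M$ with

$$\mathbf L^T\mathbf 1=\mathbf e_s-\mathbf e_0,\qquad \mathbf M^T\mathbf 1=\mathbf e_0-\mathbf e_s, \tag{10}$$

such that $Q\ge0$, that is,

$$\begin{pmatrix}\mathbf L\mathbf A&-\mathbf L\hat{\mathbf A}\\ \mathbf M\mathbf A&-\mathbf M\hat{\mathbf A}\end{pmatrix}\quad\text{is positive semidefinite.}$$

For given tables, this is a semidefinite feasibility problem of size $2s+2$.

**Theorem 3** *(Unconditional energy stability). Condition 2 implies that the CSRK method (3) is unconditionally energy stable. For an irreducible method it is also necessary.*

*More precisely, suppose that Condition 1 holds and Condition 2 fails. Then for each $\Delta t>0$ there are convex $F_c,F_e\in C^\infty(\mathbb R^{2s+2})$, with $F$ nonnegative and coercive, and a solution of (3) with $F(\phi^{n+1})>F(\phi^n)$.*

**Proof.** Assume Condition 2, and apply Lemma 1 to a solution of (3) with $\alpha_i=F_c(\phi_i)$ and $\beta_i=F_e(\phi_i)$. Convexity gives $p_{ij},q_{ij}\ge0$. By (8) and (10),

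$$F(\phi^{n+1})-F(\phi^n)\le-\Delta t\,Q(\mathbf u,\mathbf v)\le0. \tag{11}$$

Now assume that Condition 1 holds and Condition 2 fails. By scaling the energies, we may take $\Delta t=1$. Fix $N=2s+2$ and $\phi_0=0$. Let $\mathcal K$ be the set of all vectors

$$\left(E,(p_{ij})_{i\ne j},(q_{ij})_{i\ne j}\right)$$

produced by arbitrary data in Lemma 1. These quantities are linear in $\boldsymbol\alpha$, $\boldsymbol\beta$ and the Gram matrix of the $2s+2$ vectors $u_i,v_i$. Every symmetric positive semidefinite matrix of that size is such a Gram matrix. Thus $\mathcal K$ is a convex cone.

*Step 1: $\mathcal K$ contains a vector with all entries positive.* Otherwise, a hyperplane separates $\mathcal K$ from the open positive orthant. This gives $\kappa,\lambda_{ij},\mu_{ij}\ge0$, not all zero, with

$$\kappa E+\sum_{i\ne j}\left(\lambda_{ij}p_{ij}+\mu_{ij}q_{ij}\right)\le0\quad\text{on }\mathcal K. \tag{12}$$

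Take the one-dimensional data of Lemma 2, so that $\phi_i=x_i$. Interpolate the pairs $(x_i,u_i)$ and $(x_i,v_i)$ by piecewise linear functions with slopes in $(0,\eta)$. Let $\alpha_i,\beta_i$ be the values of their primitives at $x_i$. The primitives are strictly convex, so all $p_{ij},q_{ij}$ with $i\ne j$ are positive. Hence (12) is impossible with $\kappa=0$, and we normalize $\kappa=1$.

Form $\mathbf L$ and $\mathbf M$ from the multipliers. The right side of (8) is then nonpositive for all data. Since $\boldsymbol\alpha$ and $\boldsymbol\beta$ are unrestricted, (10) holds, and then $Q\ge0$. This is Condition 2, a contradiction.

*Step 2: construction of the energies.* Take data with $E>0$ and all $p_{ij},q_{ij}>0$, and set

$$F_c(x)=\max_i\{\alpha_i+\langle u_i,x-\phi_i\rangle\},\qquad F_e(x)=\max_i\{\beta_i+\langle v_i,x-\phi_i\rangle\}.$$

Near $\phi_j$, each maximum equals its $j$-th affine function. Convolve both functions with a nonnegative radial mollifier of small support. They become smooth, stay convex and Lipschitz, and keep their values and gradients at the stages.

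Finally, add to $F_c$ a smooth convex function of superlinear growth that vanishes on a ball containing the stages, and a large constant. Then $F$ is nonnegative and coercive, (3) holds, and $F(\phi_s)-F(\phi_0)=E>0$. □

The same argument gives the exact time step restriction when the gradients are Lipschitz. An infinite constant means that no bound is assumed, and $1/\infty=0$.

**Theorem 4** *(Exact step size condition). Suppose that Condition 1 holds, and fix $\Delta t>0$ and $\ell_c,\ell_e\in(0,\infty]$. The following are equivalent.*

*(a) Inequality (2) holds for every solution of (3), in every dimension, whenever $F_c,F_e\in C^1$ are convex with $\ell_c$- and $\ell_e$-Lipschitz gradients.*

*(b) There are Laplacians satisfying (10) such that, for all $\mathbf u,\mathbf v\in\mathbb R^{s+1}$,*

$$\Delta t\,Q(\mathbf u,\mathbf v)+\sum_{i\ne j}\left(\frac{\lambda_{ij}}{2\ell_c}(u_i-u_j)^2+\frac{\mu_{ij}}{2\ell_e}(v_i-v_j)^2\right)\ge0 .$$

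**Proof.** We use the interpolation theorem of [11]: for $0<\ell<\infty$, a convex function with $\ell$-Lipschitz gradient, values $\alpha_i$ and gradients $u_i$ at the points $\phi_i$ exists if and only if $p_{ij}\ge\|u_i-u_j\|^2/(2\ell)$ for all $i,j$.

Scale so that $\Delta t=1$, and repeat the preceding proof with

$$p_{ij}-\frac{\|u_i-u_j\|^2}{2\ell_c},\qquad q_{ij}-\frac{\|v_i-v_j\|^2}{2\ell_e}$$

in place of $p_{ij},q_{ij}$. These are nonnegative for the energies in (a), so (8) shows that (b) implies (a).

For the converse, the new quantities are still linear in $\boldsymbol\alpha$, $\boldsymbol\beta$ and the Gram matrix. In Step 1, choose $\eta<\min(\ell_c,\ell_e)$. The primitives have $\eta$-Lipschitz derivatives, so the new quantities are positive by the interpolation theorem. Thus, if (b) fails, there are data for which they and $E$ are all positive. Interpolate each part by [11] if its constant is finite, and as in Step 2 otherwise. This contradicts (a). □

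For the methods (6), the matrix $\mathbf M$ can be eliminated.

**Corollary 5.** *The method (6) is unconditionally energy stable if there is a Laplacian $\mathbf L$ such that*

*(i) its top row is zero and $\mathbf L^T\mathbf 1=\mathbf e_s-\mathbf e_0$;*

*(ii) the off-diagonal entries of $\mathbf T^T\mathbf L$ are nonnegative;*

*(iii) $\mathbf L\mathbf A$ is positive semidefinite.*

*If the method is irreducible and $\mathbf R$ is invertible, the converse holds. Such an $\mathbf L$ exists, in particular, when $\widetilde{\mathbf R}$ is positive semidefinite and*

$$t_{j+1,j}\ge t_{j+2,j}\ge\dots\ge t_{sj}\ge0,\qquad j=0,\dots,s-1. \tag{13}$$

*In that case,*

$$F(\phi^{n+1})-F(\phi^n)\le-\Delta t\sum_{i,j=1}^s\tilde r_{ij}\langle G_i,G_j\rangle. \tag{14}$$

**Proof.** In the independent variables $\mathbf G=\mathbf u-\mathbf T\mathbf v$ and $\mathbf v$,

$$Q=\mathbf G^T\mathbf L\mathbf A\mathbf G+\mathbf v^T(\mathbf T^T\mathbf L+\mathbf M)\mathbf A\mathbf G .$$

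Given (i)–(iii), the matrix $\mathbf M=-\mathbf T^T\mathbf L$ is a Laplacian. It satisfies (10), because $\mathbf T\mathbf 1=\mathbf 1-\mathbf e_0$ and $\mathbf L^T\mathbf e_0=\mathbf 0$. Hence Condition 2 holds.

Conversely, Theorem 3 gives Condition 2. Since $Q\ge0$ is affine in $\mathbf v$, we get $(\mathbf T^T\mathbf L+\mathbf M)\mathbf A=0$. The range of $\mathbf A$ and the vector $\mathbf 1$ span $\mathbb R^{s+1}$, so $\mathbf M=-\mathbf T^T\mathbf L$. This gives (ii) and (iii). The form is also affine in $G_0$, so the top row of $\mathbf L\mathbf A$ vanishes, and hence so does that of $\mathbf L$.

For the last assertion, take $(\mathbf L\mathbf x)_0=0$ and $(\mathbf L\mathbf x)_i=x_i-x_{i-1}$ for $i\ge1$. Then $\mathbf L\mathbf A=\operatorname{diag}(0,\widetilde{\mathbf R})$ and $(\mathbf T^T\mathbf L)_{jk}=t_{kj}-t_{k+1,j}$, where $t_{s+1,j}=0$. So (13) gives (ii), and (11) becomes (14). □

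Monotone weights of the type (13) were used in [4]. The shift matrix satisfies (13), so the corollary contains Theorem 2 of [3]. We next prove a strong converse of that theorem.

**Theorem 6** *(Converse for CSRK-R). A CSRK-R method with invertible $\mathbf R$ is unconditionally energy stable if and only if $\widetilde{\mathbf R}$ is positive semidefinite.*

*If it is not, then for each $\Delta t>0$ there are convex $F_c,F_e\in C^\infty(\mathbb R^2)$, with $F$ nonnegative and coercive, and a numerical solution along which $F(\phi^n)$ increases strictly and $\|\phi^n\|\to\infty$. In particular, no coercive modified energy is dissipated along this solution.*

**Proof.** Sufficiency follows from Corollary 5. Suppose that $\mathbf z^T\widetilde{\mathbf R}\mathbf z<0$, and scale so that $\Delta t=1$. Let $\mathbf w\in\mathbb R^s$ solve $\widetilde{\mathbf R}\mathbf w=(1,\dots,1)^T$, and define vectors in $\mathbb R^2$ by

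$$G_i=(z_i,-w_i),\qquad \delta_i=-\sum_j\tilde r_{ij}G_j=\left(-(\widetilde{\mathbf R}\mathbf z)_i,\,1\right).$$

After multiplying $\mathbf z$ by a large number, we have $\gamma:=\sum_{i=1}^s\langle G_i,\delta_i\rangle>0$. Extend $G_i$ and $\delta_i$ with period $s$, and put $\psi_0=0$ and $\psi_i=\psi_{i-1}+\delta_i$. The second coordinate of $\psi_i$ is $i$.

Choose $0<\varepsilon<\min\{1/2,\gamma/(2s)\}$. By periodicity, there is $K\ge1$ with

$$|\langle G_{i+1}-G_i,\psi_j-\psi_i\rangle|\le(K-1)|j-i|\qquad(i,j\ge0).$$

Define affine functions $f_i,g_i$, $i\ge0$, by $f_0(0)=g_0(0)=0$ and

$$\operatorname{grad}f_i=G_i+(0,Ki),\qquad f_{i+1}(\psi_i)=f_i(\psi_i)-\varepsilon,$$

$$\operatorname{grad}g_i=(0,Ki),\qquad g_{i+1}(\psi_i)=g_i(\psi_i)+\varepsilon .$$

The consecutive differences tend to $-\infty$ locally uniformly. Hence $F_c=\sup_if_i$ and $F_e=\sup_ig_i$ are finite and convex.

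At $\psi_j$, the difference $f_{i+1}-f_i$ is at least $\varepsilon$ for $i<j$ and at most $-\varepsilon$ for $i\ge j$. The difference $g_{i+1}-g_i$ is at least $\varepsilon$ for $i\le j$ and at most $-\varepsilon$ for $i>j$. These differences have uniformly bounded gradients. Thus $F_c=f_j$ and $F_e=g_{j+1}$ on a ball about $\psi_j$ whose radius does not depend on $j$. It follows that

$$\operatorname{grad}F_c(\psi_j)-\operatorname{grad}F_e(\psi_{j-1})=G_j,\qquad F(\psi_j)-F(\psi_{j-1})=\langle G_j,\delta_j\rangle-2\varepsilon .$$

So $\phi^n=\psi_{ns}=n\psi_s$ is a numerical solution, and its energy gains $\gamma-2s\varepsilon>0$ at each step.

It remains to make $F$ coercive and smooth. Let $\Sigma$ be the set of points within a fixed distance of the ray $\{t\psi_s:t\ge0\}$, large enough to contain the unit balls about all $\psi_j$. The function $D(x)=\operatorname{dist}(x,\Sigma)$ is convex.

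If $F_e(x)=g_i(x)$, then $|i-\max(x_2,0)|\le2$. Since the ray points into the upper half-plane, this gives $\|x-\psi_i\|\le C(1+D(x))$. For some constants $C',c'>0$, we obtain

$$F(x)\ge f_i(x)-g_i(x)\ge c'i-C'(1+D(x)),\qquad \|x\|\le C'(1+i+D(x)).$$

Adding $D^2$ and a constant to $F_c$ therefore makes $F$ nonnegative and coercive. Mollifying both parts as in Theorem 3 preserves these properties and the numerical solution. □

## 4. Implementations of unconditionally energy stable CSRK methods

By an *$s$-stage implicit–explicit (IMEX) method* we mean (3)–(4) with $\mathbf A$ lower triangular, $a_{ii}>0$ for $1\le i\le s$, and $\hat{\mathbf A}$ strictly lower triangular. The weights $\mathbf b,\hat{\mathbf b}$ are arbitrary, and $a_{i0}$ may be nonzero.

As in [3, Theorem 3], stage $i$ minimizes a strongly convex function $\frac12\|\phi\|^2+a_{ii}\Delta tF_c(\phi)-\langle S_i,\phi\rangle$, where $S_i$ is known from earlier stages. The method is therefore uniquely solvable for every $\Delta t$, at a cost of $s$ implicit solves.

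Order is understood in the classical sense for additive systems [14]. Table 1 lists the conditions. In [3], two mixed third order conditions appear only through their sum. We impose them separately, since the Hessians of $F_c$ and $F_e$ need not commute.

**Table 1.** Order conditions, for all $\mathbf w\in\{\mathbf b,\hat{\mathbf b}\}$ and $\mathbf X,\mathbf Y\in\{\mathbf A,\hat{\mathbf A}\}$. The product $\odot$ is componentwise.

| Order | Conditions |
|---|---|
| 1 | $\mathbf w\cdot\mathbf 1=1$ |
| 2 | $\mathbf w\cdot\mathbf X\mathbf 1=1/2$ |
| 3 | $\mathbf w\cdot\mathbf X\mathbf Y\mathbf 1=1/6,\quad \mathbf w\cdot(\mathbf X\mathbf 1\odot\mathbf Y\mathbf 1)=1/3$ |

In the examples below, $\phi^{n+1}=\phi_s$, so $\mathbf b$ and $\hat{\mathbf b}$ are the last rows of the tables. By Table 1, the two-stage second order IMEX methods of the form (6) are

$$\mathbf R=\begin{pmatrix}c&0\\1-\rho&\rho\end{pmatrix},\qquad \rho=\frac{2c-1}{2(c-1)},\qquad t_{21}=t=\frac1{2c\rho}, \tag{15}$$

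with $0<c<1/2$ or $c>1$. The criterion decides their stability completely.

**Proposition 7.** *The method (15) is unconditionally energy stable if and only if $1<c\le c_*$, where $c_*\approx4.298$ is the unique root greater than one of $(\sqrt c-1)^2=\rho$.*

**Proof.** The nodes $0,c,1$ are distinct, so Corollary 5 applies in both directions. Row 1 of $\mathbf T^T\mathbf L$ is $t(l_{20},l_{21},l_{22})$. Since $t>0$, (ii) forces $l_{20}=0$. By (i), rows 1 and 2 of $\mathbf L$ are then $(-1,\nu,1-\nu)$ and $(0,-\nu,\nu)$ for some $\nu\ge1$. Row 0 of $\mathbf T^T\mathbf L$ is $(-1,t\nu,1-t\nu)$. Thus (i) and (ii) amount to $1\le\nu\le2c\rho$, which excludes $c<1/2$.

For $c>1$, put $k=G_1$ and $w=G_2-G_1$. Then

$$\mathbf G^T\mathbf L\mathbf A\mathbf G=k^2+\left(\rho-\nu(c-1)\right)kw+\nu\rho w^2 .$$

This form is nonnegative exactly when $\rho/(\sqrt c+1)^2\le\nu\le\rho/(\sqrt c-1)^2$. That interval meets $[1,2c\rho]$ exactly when $(\sqrt c-1)^2\le\rho$. For $c>1$, the left side increases from $0$ to $\infty$, and the right side decreases from $\infty$ to $1$. □

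A simple choice is $c=3/2$, $\rho=2$, $t=1/6$. At $c=9/8$ the method is stable although $\widetilde{\mathbf R}$ is indefinite, so the freedom in $\mathbf L$ is needed. The common choice $c=1-\sqrt2/2$ from [15] is not unconditionally energy stable.

For the third order, take

$$\mathbf R=\begin{pmatrix}1&0&0&0\\-\frac13&\frac23&0&0\\-2&\frac32&\frac32&0\\-\frac12&\frac34&-\frac34&\frac32\end{pmatrix},\qquad t_{10}=1,\quad t_{20}=\tfrac23,\quad t_{21}=\tfrac13,\quad t_{32}=t_{42}=1, \tag{16}$$

with all other $t_{ij}$ zero. The order is checked in Appendix A. The weights satisfy (13), and

$$\widetilde{\mathbf R}+\widetilde{\mathbf R}^T=\frac1{12}\begin{pmatrix}24&-16&-20&18\\-16&16&10&-9\\-20&10&36&-27\\18&-9&-27&36\end{pmatrix}$$

has the Gaussian elimination pivots $2,\ 4/9,\ 23/16,\ 57/46$. By Corollary 5, the method is unconditionally energy stable. It uses four implicit solves and three evaluations of $\operatorname{grad}F_e$.

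**Theorem 8** *(Minimal number of stages). The least number of stages of an unconditionally energy stable IMEX method, as defined in this section, is two for order two and four for order three.*

**Proof.** The methods above attain these numbers. Consider a stable method of the given order with the least $s$. We first show that

$$\mathbf b=\mathbf A^T\boldsymbol\theta,\qquad \hat{\mathbf b}=\hat{\mathbf A}^T\boldsymbol\theta\qquad\text{for some }\boldsymbol\theta\in\mathbb R^{s+1}. \tag{17}$$

Append (4) as stage $s+1$, and suppose first that the extended method is reducible. If two of the indices $0,\dots,s$ share a block, merge the stages, keeping the least index of each block. This preserves triangularity and the retained diagonal entries. It gives an IMEX method with the same one-step map and fewer stages, a contradiction. So the only block that is not a singleton is $\{i,s+1\}$ for some $i$, and (17) holds with $\boldsymbol\theta=\mathbf e_i$.

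If the extended method is irreducible, Theorem 3 provides $\mathbf L$ and $\mathbf M$. The variable $u_{s+1}$ does not occur in the extended vector $\mathbf x=\mathbf A\mathbf u-\hat{\mathbf A}\mathbf v$. Thus $Q$ is affine in $u_{s+1}$ with slope $(\mathbf L\mathbf x)_{s+1}$, and this slope must vanish identically. By (10), $l_{s+1,s+1}\ge1$. Hence $x_{s+1}$ is a fixed linear combination of $x_0,\dots,x_s$, which is (17).

If $s\le1$, then $\hat{\mathbf A}\mathbf c=\mathbf 0$. By (17), $\hat{\mathbf b}\cdot\mathbf c=0$, so order two is impossible.

For order three, regard $\boldsymbol\theta,\mathbf b,\hat{\mathbf b}$ as linear functionals on the $s$-dimensional space $V=\{\mathbf x\in\mathbb R^{s+1}:x_0=0\}$. By (17) and Table 1, their values on the pair $(\mathbf c,\mathbf A\mathbf c)$ are

$$(1,\tfrac12),\qquad(\tfrac12,\tfrac16),\qquad(\tfrac12,\tfrac16).$$

They can therefore be dependent only if $\mathbf b-\hat{\mathbf b}=(\mathbf A-\hat{\mathbf A})^T\boldsymbol\theta$ vanishes on $V$. This is impossible, because $\mathbf A-\hat{\mathbf A}$ maps $V$ bijectively onto itself and $\boldsymbol\theta\cdot\mathbf c=1$.

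Let $\mathbf y=\mathbf c-\hat{\mathbf c}$ if this vector is nonzero, and $\mathbf y=(\mathbf A-\hat{\mathbf A})\mathbf c$ otherwise. In both cases $\mathbf y$ is a nonzero element of $V$. By (17) and Table 1,

$$\boldsymbol\theta\cdot\mathbf y=\mathbf b\cdot\mathbf y=\hat{\mathbf b}\cdot\mathbf y=0 .$$

Three independent functionals on $V$ have a common nonzero null vector, so $s\ge4$. □

Finally, the question in [3, Remark 2] has an affirmative answer within the resemble class. The five-stage CSRK-R method with

$$\mathbf R=\begin{pmatrix}1&0&0&0&0\\0&\frac23&0&0&0\\-\frac{249}{896}&-\frac{971}{2688}&\frac{585}{448}&0&0\\-\frac{79}{3200}&\frac{787}{9600}&-\frac{487}{960}&\frac{11}{12}&0\\\frac3{14}&\frac1{16}&-\frac{17}{16}&\frac{25}{16}&\frac{25}{112}\end{pmatrix} \tag{18}$$

has order three by Appendix A. The pivots of $\widetilde{\mathbf R}+\widetilde{\mathbf R}^T$ are the positive rational numbers $2,\ 5/6,\ 0.9391\ldots,\ 0.3889\ldots,\ 0.1937\ldots$, so the method is unconditionally energy stable.

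**Remark 1.** The refined IMEX methods of [6] are also generated by a single matrix, and include third order schemes with five implicit stages for a linear implicit part. The nodes of (18) are modelled on theirs, and we expect that their tables also yield resemble methods. We do not decide whether a stable third order *resemble* method with four stages exists.

## 5. Application to the Cahn–Hilliard equation

Let $\Delta_h$ be a discrete Laplace operator that is self-adjoint and negative semidefinite in a grid inner product $(\cdot,\cdot)_h$, with the constants as its kernel. Split the Ginzburg–Landau energy as $\mathcal E=\mathcal E_c-\mathcal E_e$, where

$$\mathcal E_c(\phi)=\tfrac14(\phi^4+1,1)_h+\tfrac{\epsilon^2}2(\phi,-\Delta_h\phi)_h,\qquad \mathcal E_e(\phi)=\tfrac12(\phi,\phi)_h .$$

On each affine space of fixed mass, the Cahn–Hilliard equation is the gradient flow of $\mathcal E$ in the discrete $H^{-1}$ inner product. The method (16) becomes

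$$\phi_i=\phi_0+\Delta t\sum_{j=1}^ir_{ij}\Delta_h\mu_j,\qquad \mu_j=\phi_j^3-\epsilon^2\Delta_h\phi_j-\bar\phi_j,$$

with $\bar\phi_1=\phi_0$, $\bar\phi_2=(2\phi_0+\phi_1)/3$ and $\bar\phi_3=\bar\phi_4=\phi_2$.

The scheme conserves mass and is uniquely solvable. Each stage is the same type of problem as one step of Eyre's method. From (14) and the last pivot $57/46$, we obtain for every $\Delta t>0$

$$\mathcal E(\phi^{n+1})+\frac{57}{92}\,\Delta t\,(\mu_4,-\Delta_h\mu_4)_h\le\mathcal E(\phi^n).$$

The estimate requires neither truncation of the quartic potential nor a stabilization parameter.

## 6. Conclusions

For irreducible two-additive Runge–Kutta methods, we showed that energy stability for all convex splittings is equivalent to a linear matrix inequality in two Laplacians. For resemble methods with an invertible base matrix, stability is equivalent to semidefiniteness of the row difference matrix. Among IMEX methods with one solve per stage, the minimal stage numbers for orders two and three are two and four. We have not compared error constants numerically, and the minimal stage number for order four remains to be found.

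## Appendix A. Verification of the third order conditions

Both methods have $\mathbf c=\hat{\mathbf c}$. For (16),

$$\mathbf c=(0,1,\tfrac13,1,1),\qquad \mathbf b=(0,-\tfrac12,\tfrac34,-\tfrac34,\tfrac32),\qquad \hat{\mathbf b}=(0,\tfrac14,\tfrac34,0,0),$$

$$\mathbf A\mathbf c=(0,1,-\tfrac19,0,\tfrac12),\qquad \hat{\mathbf A}\mathbf c=(0,0,\tfrac29,1,\tfrac12).$$

For (18),

$$\mathbf c=(0,1,\tfrac23,\tfrac23,\tfrac7{15},1),$$

$$112\,\mathbf b=(0,24,7,-119,175,25),\qquad 112\,\hat{\mathbf b}=(24,7,-119,175,25,0),$$

$$\mathbf A\mathbf c=(0,1,\tfrac49,\tfrac{2837}{8064},\tfrac{3443}{28800},\tfrac12),\qquad \hat{\mathbf A}\mathbf c=(0,0,\tfrac23,\tfrac{1369}{2688},\tfrac{3407}{9600},\tfrac12).$$

In each case, the scalar products of both $\mathbf b$ and $\hat{\mathbf b}$ with $\mathbf 1,\ \mathbf c,\ \mathbf c\odot\mathbf c,\ \mathbf A\mathbf c,\ \hat{\mathbf A}\mathbf c$ are $1,\ \frac12,\ \frac13,\ \frac16,\ \frac16$. These are all the conditions in Table 1.
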